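# A short proof of the zero-field Sherrington–Kirkpatrick spectral gap for β < 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of a recent theorem of OpenAI. For each fixed $0<\beta<1$, with probability tending to one, heat-bath dynamics for the zero-field Gaussian Sherrington–Kirkpatrick model has an unscaled spectral gap bounded below by a positive constant depending only on $\beta$. The proof rests on one inequality for reweighted means, applied along a Gaussian observation that ends at a product measure.

## 1 The theorem and the plan of the proof

How much must be known about a spin glass to show that single-spin updates relax it in bounded time? For the Sherrington–Kirkpatrick model at high temperature, it suffices to control the mean spin under reweighted posterior laws.

Fix $0<\beta<1$ and write $j=\beta^2$. The disorder $J$ is a symmetric $n\times n$ matrix with zero diagonal and independent $N(0,j/n)$ entries above it. For $h\in\mathbb R^n$, the Gibbs law on $\{-1,1\}^n$ and its unscaled Dirichlet form are
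$$\mu_{J,h}(x)\propto e^{\frac12x\cdot Jx+h\cdot x},\qquad \mathcal D_{J,h}(f)=\sum_i\mathbb E_{\mu_{J,h}}\operatorname{Var}(f\mid x_{-i}).$$

**Theorem 1.1** (OpenAI [1]). *For each fixed $0<\beta<1$ there is $C_\beta<\infty$ such that, with probability tending to one,*
$$\operatorname{Var}_{\mu_{J,0}}(f)\le C_\beta\,\mathcal D_{J,0}(f)\qquad\text{for all }f:\{-1,1\}^n\to\mathbb R.$$
*On this event, the chain that resamples one uniformly chosen spin has gap at least $1/(C_\beta n)$.*

The second assertion follows because that chain has Dirichlet form $\mathcal D_{J,0}/n$.

### 1.1 Earlier work and borrowed ideas

Following Bauerschmidt and Bodineau [4], Eldan, Koehler and Zeitouni [14] proved the gap for $\beta<1/4$. Anari, Koehler and Vuong [3] reached about $0.295$, Wang [21] reached $1/2$, and Boban, Li and Oveis Gharan [5] went slightly beyond $1/2$. For all $\beta<1$, Lee, Sandhu and Shi [17] gave a sampler. In the same range, Du, Huang, Mohanty and Rajaraman [10] and Hou, Liu and Yu [16] proved weak Poincaré inequalities, which have an additive error and do not give a gap. The only earlier proof of Theorem 1.1 that we know is [1].

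We assume no result of [1], but we keep its strategy and several of its devices:

- stability at every approximate solution of the Thouless–Anderson–Palmer (TAP) equation [19], and an entropy bound for reweighted observations;
- a Bolthausen-type iteration [6] started at a spin configuration, the kernel (5.3), the telescoping selection of an iterate, and an implicitly defined test vector;
- smooth truncation and chaining for matrix products;
- a Gaussian integral with a regularized determinant, the substitution $y\mapsto y-u\tanh y$, and the identification of the limiting scalar law.

The observation is Eldan's stochastic localization [13], in the form of [9, 11]. Using it to remove the interaction comes from [14], and planting is used as in [12]. Sums over self-avoiding paths are compared with a resolvent in [7]. First-moment bounds for TAP solutions appear in [15], and Gaussian comparison for their Hessians appears in [8].

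### 1.2 Notation and standard facts

Functions and products of vectors act coordinatewise, and a scalar added to a matrix is a multiple of $I$. We write $\langle v\rangle=n^{-1}\sum_iv_i$. The diagonal matrix with entries $v$ is $D_v$, and $\langle D_v\rangle=\langle v\rangle$.

The norm $\|\cdot\|$ is Euclidean or operator norm. The Frobenius, nuclear and entrywise $\ell^4$ norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_4$. The off-diagonal part of $M$ is $M_{\rm off}$. Recall that $\|MM'\|_{\rm nuc}\le\|M\|_F\|M'\|_F$.

Let $x^{(i)}$ be $x$ with spin $i$ flipped, and put $d_if=(f(x)-f(x^{(i)}))/(2x_i)$. We write $df=(d_if)_i$ for a scalar function. For a vector function, $\nabla U$ is the matrix with columns $d_iU$. The product rule is
$$d_i(fg)=f\,d_ig+g(x^{(i)})\,d_if,\qquad g(x^{(i)})=g-2x_id_ig.\tag{1.1}$$

Throughout, $n$ is large and constants do not depend on it. An event is *overwhelming* if its complement has probability exponentially small in $n$. The vectors $g,g'$ are independent standard Gaussians. The matrix $W$ is GOE, with variances $j/n$ off the diagonal and $2j/n$ on it. We use four standard facts.

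**(F1) Concentration.** A function of $W$ that is $L$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/(4L^2)}$. The same holds for Gaussian matrices with smaller covariance.

**(F2) Sudakov–Fernique comparison** [20]. For continuous $w$ and $\Psi$ on a compact index set,
$$\mathbb E\sup\{w\cdot Ww+\Psi\}\le\mathbb E\sup\{2\sqrt{j/n}\,\|w\|\,g\cdot w+\Psi\}.$$

**(F3) The Dvoretzky–Kiefer–Wolfowitz inequality** [18]. The empirical distribution function of $n$ independent samples from one law is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2n\delta^2}$.

**(F4) The free energy** [2]. For $\beta<1$, the zero-field partition function satisfies $n^{-1}\log(Z/\mathbb EZ)\to0$ in probability.

We may realize $J$ as $W_{\rm off}$. For fixed $\delta>0$, the bounds $\|W\|\le2\beta+\delta$, $\|W-J\|\le\delta$ and $\|W-J\|_F\le C$ are overwhelming. In particular, so is $\|J\|<2$.

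### 1.3 The two inputs

For $y\in\mathbb R^n$ put $m=\tanh y$, $V=D_{1-m^2}$, $b=\langle V\rangle$ and $q=1-b$. The TAP map and its symmetrized derivative are
$$F(y)=y+(jb-J)m,\qquad H(y)=I+V^{1/2}\Big(jb-J-\frac{2j}nmm^{\mathsf T}\Big)V^{1/2}.$$
A field $h$ is *$c$-stable for $(J,j)$* if $H(y)\succeq c$ whenever $\|F(y)-h\|\le c\sqrt n$.

Given $J$ with $\|J\|<2$, let $X\sim\mu_{J,0}$ and let $B$ be an independent Brownian motion. We observe
$$dY_t=\Gamma_tX\,dt+\Gamma_t^{1/2}dB_t,\qquad Y_0=0,\qquad \Gamma_t=\begin{cases}I,&0\le t\le T,\\J+2,&T<t\le T+1.\end{cases}$$
The likelihood of $x$ is proportional to $\exp(x\cdot Y_t-\frac12\int_0^tx\cdot\Gamma_sx\,ds)$. The posterior is therefore $\mu_{\sigma_tJ,Y_t}$, where $\sigma_t=1-(t-T)_+$. At time $T+1$ it is a product measure.

Let $p_t$ be the probability, given $J$, that $Y_t$ is not $c$-stable for $(\sigma_tJ,\sigma_t^2j)$.

**Proposition 1.2** (Observed fields are stable). *There are $T,c,a_0>0$, depending only on $\beta$, such that $\int_0^{T+1}p_t\,dt\le e^{-a_0n}$ with probability tending to one.*

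**Proposition 1.3** (Reweighted means). *For each $c>0$ there is $C=C(\beta,c)$ such that the following holds with probability tending to one. For every $\sigma\in[0,1]$ and every $h$ that is $c$-stable for $(\sigma J,\sigma^2j)$, there is $m_*\in\mathbb R^n$ with*
$$\big\|\mathbb E[f^2(x-m_*)]\big\|\le C\big(\mathbb Ef^2+\mathcal D(f)\big)\qquad\text{for all }f.\tag{1.2}$$
*Here $\mathbb E$ and $\mathcal D$ refer to $\mu_{\sigma J,h}$.*

### 1.4 The simplifications and the organization

Section 2 deduces the theorem from (1.2), which replaces the two posterior estimates of [1]. Since the observation ends at a product measure, the two-spin curvature argument of [1, §8] is not needed.

Section 3 proves the matrix estimates. Their cancellations reduce to the orthogonality of a product of $k$ distinct entries of $J$ to polynomials of lower degree. This replaces the loop equations and noncrossing pairings of [1, §§3, 6].

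Section 4 proves Proposition 1.2. The bound $\|W\|<2$ lets us dominate the first-moment integrand pointwise by a product density. This replaces the scalar entropy inequality and the large-deviation analysis of [1, §§4, 5.1]. We also need no stability statement for perturbed diagonal matrices.

Sections 5 and 6 prove Proposition 1.3. Test vectors are classified by one trace condition on their derivative. This replaces the finite recipes of [1, §6] and the bookkeeping of their correction terms.

## 2 From reweighted means to a spectral gap

First, (1.2) bounds the covariance matrix of $x$. For $\|e\|\le1$, the function $f=\exp(e\cdot x/2)$ satisfies $|d_if|\le|e_i|f$, so $\mathcal D(f)\le\mathbb Ef^2$. Thus $e\mapsto\log\mathbb E\exp(e\cdot(x-m_*))$ has bounded gradient on the unit ball. It follows that $\mathbb E\cosh(e\cdot(x-m_*))\le C$, and hence
$$\|\operatorname{Cov}(x)\|\le C\quad\text{at every stable field.}\tag{2.1}$$

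*Proof of Theorem 1.1.* Fix $J$ with $\|J\|<2$ satisfying the conclusions of both propositions. A subscript $t$ refers to the posterior at time $t$. For any spin function $\varphi$, Itô's formula gives the filtering equation
$$d\,\mathbb E_t\varphi=\operatorname{Cov}_t(\varphi,x)\cdot\Gamma_t^{1/2}d\widehat B_t,$$
where $\widehat B$ is a Brownian motion in the observation filtration. Also $\mathbb E\mathcal D_t(f)\le\mathcal D_0(f)$, since further conditioning reduces an expected conditional variance.

It suffices to bound $\mathcal D_0(f)$ below when $\mathbb E_0f=0$, $\mathbb E_0f^2=1$ and $\mathcal D_0(f)\le1$. Put
$$N_t=\mathbb E_tf^2,\qquad\Lambda=e^{a_0n/2},\qquad\tau=\inf\{t:N_t=\Lambda\}\wedge(T+1).$$
All errors below are uniform in $f$.

*Variance is retained.* Before $\tau$, the quantity $\|\operatorname{Cov}_t(f,x)\|^2$ is at most $C\operatorname{Var}_tf$ at stable fields by (2.1), and at most $n\Lambda$ otherwise. So $u(t)=\mathbb E\operatorname{Var}_{t\wedge\tau}f$ satisfies $u'\ge-Cu-4n\Lambda p_t$. Therefore
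$$\mathbb E\operatorname{Var}_\tau f\ge e^{-C(T+1)}-o(1).\tag{2.2}$$

*Early stopping carries little variance.* We always have $\|\operatorname{Cov}_t(f^2,x)\|\le2\sqrt nN_t$. At stable fields, (1.2) applied to $f$ and to $1$ also bounds this norm by $C(N_t+\mathcal D_t(f))$. Multiplying the two bounds gives
$$\mathbb EN_\tau\log N_\tau=\frac12\mathbb E\int_0^\tau\frac{\|\Gamma_t^{1/2}\operatorname{Cov}_t(f^2,x)\|^2}{N_t}dt\le C\sqrt n+8n\Lambda\int_0^{T+1}p_t\,dt\le C'\sqrt n.$$
Since $z\log z\ge-1$ and $\log\Lambda=a_0n/2$, we get $\mathbb E[N_\tau;N_\tau=\Lambda]=O(n^{-1/2})$.

At time $T+1$, the Efron–Stein inequality for product measures gives $\operatorname{Var}_{T+1}f\le\mathcal D_{T+1}(f)$. Hence
$$\mathbb E\operatorname{Var}_\tau f\le O(n^{-1/2})+\mathcal D_0(f).$$
Together with (2.2), this gives $\mathcal D_0(f)\ge\frac12e^{-C(T+1)}$. ∎

## 3 Matrix estimates from self-avoiding paths

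### 3.1 Words and brackets

A *word of degree $r$* is a product $D_0JD_1\cdots JD_r$, with each $D_l$ diagonal of norm at most one. For lists of diagonal matrices, define $[\,]=0$, $[D_0]=D_0$ and
$$[D_0,D_1,\dots,D_r]=D_0\big(J[D_1,\dots,D_r]-j\langle D_1\rangle[D_2,\dots,D_r]\big).$$
Let $\mathcal A$ be the set of diagonal matrices with $0\preceq A\preceq\beta^{-1/2}$. For $A\in\mathcal A$ put $S_A=I+j\langle A\rangle A-A^{1/2}JA^{1/2}$. When $S_A$ is invertible, put
$$K_A=(I+j\langle A\rangle A-AJ)^{-1}=I+A^{1/2}S_A^{-1}A^{1/2}(J-j\langle A\rangle).\tag{3.1}$$
Given any diagonal $D$ and a list $\pi$ of $k$ diagonal matrices of norm at most one, define
$$\Xi=\Xi(A,D,\pi)=K_A\big([D,\pi]-j\langle D\rangle A[\pi]\big),\qquad\Xi'=J\Xi-j\langle D\rangle[\pi].$$

**Proposition 3.1.** *Fix $k_0$ and $c>0$. With overwhelming probability, the following hold simultaneously for all $A\in\mathcal A$ with $S_A\succeq c$.*

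*(a) If $Q=PK_AP'$ for words $P,P'$ of degree at most $k_0$, then $\|Q\|+\|Q_{\rm off}\|_4\le C$.*

*(b) For all $D$, all $\pi$ of length $1\le k\le k_0$, and all words $P$ of degree less than $k$,*
$$|\operatorname{tr}P\Xi|+|\operatorname{tr}P\Xi'|\le C\|D\|_F.$$

The choice $A=0$ gives $K_A=I$. For $\sigma\in[0,1]$, replacing $(J,j)$ by $(\sigma J,\sigma^2j)$ replaces $A$ by $\sigma A$ and multiplies words, $\Xi$ and $\Xi'$ by powers of $\sigma$. So the same bounds hold for all these pairs, on the same event and with the same set $\mathcal A$.

### 3.2 Deterministic diagonals

Let $\{D_0,\dots,D_r\}$ be the matrix whose $(i,i')$ entry is
$$\sum D_0(i_0)J_{i_0i_1}D_1(i_1)\cdots J_{i_{r-1}i_r}D_r(i_r),$$
summed over distinct indices $i_0,\dots,i_r$ with $i_0=i$ and $i_r=i'$. Put $\{\,\}=0$. Writing $A^{(r)}$ for $r$ copies of $A$, set
$$\widetilde\Xi=\sum_{r\ge0}\{A^{(r)},D,\pi\},\qquad\widetilde\Xi'=\sum_{r\ge0}\{I,A^{(r)},D,\pi\}+j\langle A\rangle\widetilde\Xi.$$
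Different paths with the same endpoints give orthogonal monomials, and $j\langle A^2\rangle\le\beta$. For deterministic diagonals, both matrices therefore have expected squared Frobenius norm at most $C\|D\|_F^2$.

**Lemma 3.2.** *Let $A\in\mathcal A$, $D$ and $\pi$ be deterministic, with $\pi$ of bounded length and possibly empty. Put $c_0=(1-\sqrt\beta)^2/2$. The event $\Omega_A=\{\|J\|\le2,\ S_A\succeq c_0\}$ is overwhelming, uniformly in $A$, and*
$$\mathbb E\big[\|\Xi-\widetilde\Xi\|_{\rm nuc}+\|\Xi'-\widetilde\Xi'\|_{\rm nuc};\Omega_A\big]\le C\|D\|_F.$$

*Proof.* Apply (F2) with $w=A^{1/2}e$ and $\|e\|=1$. We have $g\cdot w\le\|A^{1/2}g\|$, which is within $O(1)$ of $\sqrt{n\langle A\rangle}$ in $L^1$. Hence
$$\mathbb E\lambda_{\min}(S_A)\ge\min_e\big(1-\sqrt{j\langle A\rangle}\,\|w\|\big)^2-o(1)\ge2c_0-o(1).$$
Now (F1) proves the first assertion.

For the second, we claim that self-avoiding sums nearly satisfy the bracket recursion:
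$$J\{D_0,\dots,D_r\}=\{I,D_0,\dots,D_r\}+j\langle D_0\rangle\{D_1,\dots,D_r\}+E,\qquad\mathbb E\|E\|_F^2\le9(r+1)\Theta,\tag{3.2}$$
where $\Theta=j^{r+1}\prod_l\langle D_l^2\rangle$. Multiplication by $J$ prepends a vertex $i$ to the path. A new vertex gives the first term, and $i=i_0$ contributes nothing. The case $i=i_1$ gives the second term once we replace $J_{i_1i_0}^2$ by $j/n$ and let $i_0$ range freely. Three errors remain.

- The terms containing $J_{i_1i_0}^2-j/n$ are orthogonal. Their expected squared Frobenius norm is at most $2\Theta$.
- Letting $i_0$ range freely adds the factor $\frac jn\sum_{l\ge1}D_0(i_l)$. By Cauchy–Schwarz, this costs at most $r\Theta$.
- If $i=i_s$ with $s\ge2$, the edges are distinct and form a cycle with a tail. In a given entry, each monomial occurs at most twice, once for each orientation of the cycle. This costs at most $2r\Theta$.

This proves (3.2). Induction on length gives $\mathbb E[\|[\pi]-\{\pi\}\|_F;\Omega_A]\le C$, and likewise for the list $(I,\pi)$. Consequently $[D,\pi]-\{D,\pi\}$ and $\langle D\rangle([\pi]-\{\pi\})$ have expected nuclear norm at most $C\|D\|_F$ on $\Omega_A$.

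Summing (3.2) over the lists $(A^{(r)},D,\pi)$ gives
$$J\widetilde\Xi=\widetilde\Xi'+j\langle D\rangle\{\pi\}+E,\qquad\mathbb E\|E\|_{\rm nuc}\le\sqrt n\,\mathbb E\|E\|_F\le C\|D\|_F.$$
By definition, $A\widetilde\Xi'=\widetilde\Xi-\{D,\pi\}+j\langle A\rangle A\widetilde\Xi$. Therefore
$$K_A^{-1}\widetilde\Xi=\{D,\pi\}-j\langle D\rangle A\{\pi\}-AE.$$
On $\Omega_A$, both $K_A$ and $J$ are bounded. The last two displays give the two estimates. ∎

### 3.3 Uniformity in the diagonals

*Proof of Proposition 3.1.* Consider products $Q=PK_AP'$ of bounded degree, with $K_A$ written as on the right of (3.1). Replace $J$ everywhere by $\varphi(J)$, and $S_A^{-1}$ by $\psi(S_A)$. Choose $\varphi,\psi\in C_c^\infty(\mathbb R)$ so that nothing changes when $\|J\|\le2$ and $S_A\succeq\min(c,c_0)$.

Call the result $Q_\theta$, where $\theta$ lists the $O(n)$ entries of $A^{1/2}$ and of the diagonal factors. Then $\|Q_\theta\|\le C$, and
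$$J\mapsto Q_\theta-Q_{\theta'}\quad\text{is }C\|\theta-\theta'\|_\infty\text{-Lipschitz for }\|\cdot\|_F.\tag{3.3}$$
To see this, write $\varphi$ and $\psi$ as Fourier integrals. By Duhamel's formula, the derivative of $e^{itS}$ in a direction $E$ has norm at most $|t|$ times that of $E$, in both operator and Frobenius norm. Its second derivative in directions $E,E'$ has Frobenius norm at most $t^2\|E\|_F\|E'\|$. The product rule now bounds the mixed derivative of $Q_\theta$ in $J$ and $\theta$, which gives (3.3).

Let $N(M)=\|\operatorname{diag}M\|+\|M\|_4\le2\|M\|_F$. Let $\Delta$ be $Q_\theta-Q_{\theta'}$ minus its mean, and put $\delta=\|\theta-\theta'\|_\infty$. By (F1), each entry of $\Delta$ has $L^4$ norm at most $C\delta/\sqrt n$. Thus $\mathbb EN(\Delta)\le C\delta$, and a second use of (F1) gives
$$\mathbb P\{N(\Delta)>C\delta(1+u)\}\le2e^{-nu^2}.$$
The parameter box has $2^{-l}$-nets of size $e^{Cn(l+1)}$. Apply this bound to neighboring points of consecutive nets, with $u=C'\sqrt{l+1}$, starting from $Q_0=0$. Summing over $l$ shows that, overwhelmingly,
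$$\sup_\theta N(Q_\theta-\mathbb EQ_\theta)\le C.\tag{3.4}$$
Conjugation by diagonal sign matrices preserves the law of $J$, so $\mathbb EQ_\theta$ is diagonal. This proves (a).

Each trace in (b) is a linear combination of terms $\operatorname{tr}DQ$ and $\langle D\rangle\operatorname{tr}Q$, with bounded coefficients depending only on the diagonals. Both kinds of term are at most $\|D\|_F\|\operatorname{diag}Q\|$ in absolute value. By (3.4), it suffices to bound the expectations of the truncated traces for deterministic diagonals.

By Lemma 3.2, these expectations are within $C\|D\|_F$ of $\mathbb E\operatorname{tr}P\widetilde\Xi$ and $\mathbb E\operatorname{tr}P\widetilde\Xi'$. Here the complement of $\Omega_A$ contributes an exponentially small multiple of $\|D\|_F$, by Cauchy–Schwarz. Every monomial of $\widetilde\Xi$ or $\widetilde\Xi'$ is a product of at least $k$ distinct entries of $J$, while $P$ has degree less than $k$. Both expectations therefore vanish. ∎

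### 3.4 A determinant bound

**Lemma 3.3.** *For each $\varepsilon>0$ there is $\gamma\in(0,1)$ such that the following is overwhelming. For all diagonal $0\preceq V\preceq I$, and all $L$ within Frobenius distance $n^{1/4}$ of $L_V=I+(j\langle V\rangle-J)V$,*
$$\ell(L):=\log\det(L^{\mathsf T}L+\gamma)\le n(j\langle V\rangle^2+\varepsilon).$$

*Proof.* Fix $V$ and put $b=\langle V\rangle$. For $0\le z\le1$ we have $S_{zV}=zS_V+(1-z)(I-zjbV)$, so $\Omega_V\subset\Omega_{zV}$. On $\Omega_V$,
$$\frac d{dz}\log\det K_{zV}^{-1}=\operatorname{tr}K_{zV}V(2zjb-J).$$
The matrix $K_{zV}V$ is $\Xi(zV,V,\emptyset)$. Its self-avoiding version has trace $nb$, and $\mathbb E\operatorname{tr}\widetilde\Xi J=nzjb^2+O(1)$. Since $L_V^{\mathsf T}=K_V^{-1}$, Lemma 3.2 and integration in $z$ give
$$\mathbb E[\log\det L_V;\Omega_V]=njb^2/2+O(\sqrt n).$$
On $\Omega_V$, the inverse of $L_V$ is bounded, so $\ell(L_V)\le2\log\det L_V+C\gamma n$. Elsewhere $\ell(L_V)\le Cn(1+\|J\|)$. Thus $\mathbb E\ell(L_V)\le n(jb^2+\varepsilon/2)$ for small $\gamma$.

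The function $\ell$ is $\sqrt{n/\gamma}$-Lipschitz for $\|\cdot\|_F$. By (F1), a deviation of $\varepsilon n/4$ has probability at most $2e^{-\gamma\varepsilon^2n^2/64}$. Take a union bound over the $(n+1)^n$ matrices $V$ with entries in $n^{-1}\mathbb Z$. The Lipschitz bound extends the result to all $V$ and $L$ at a cost $o(n)$. ∎

## 4 Stability of the observed fields

Until Section 4.4, $F$ and $H$ are formed with the planted matrix $\widetilde J=W+\frac jn\mathbf1\mathbf1^{\mathsf T}$. Fix $T\ge1$ and $q_0>0$, and put
$$\beta'=\frac{1+\beta}2,\qquad R=T+2\sqrt T+6,\qquad\mathcal Y=\{y:\|y\|\le R\sqrt n,\ q(y)\ge q_0\}.$$

### 4.1 The Hessian at a typical solution

For $y\in\mathcal Y$ and $0<t\le T+1$, set
$$d=t+j\langle m\rangle,\quad s=t+jq,\quad s'=s+jq,\quad z=y-d\mathbf1+jbm,\quad\omega=j\langle zm\rangle/s'.$$
Then $F(y)-t\mathbf1=z-Wm$. The vector $Wm+\sqrt t\,g$ has covariance $s+\frac jnmm^{\mathsf T}$. Let $\mathbb P_y$ be the law of $W$ given that this vector equals $z$.

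Write $\hat m=m/\|m\|$ and $\Pi=I-\hat m\hat m^{\mathsf T}$. Gaussian regression gives
$$\mathbb E_yW=\frac jn(m\zeta^{\mathsf T}+\zeta m^{\mathsf T}),\qquad\zeta=\frac{z-\omega m}s.\tag{4.1}$$
The blocks $\Pi W\Pi$, $\Pi W\hat m$ and $\hat m\cdot W\hat m$ remain independent. The first keeps its law, the second has covariance $\frac{jt}{ns}\Pi$, and the third has law $N(2\omega,\frac{2jt}{ns'})$.

Let $\bar\omega$ be the point of $[-\beta',\beta']$ nearest to $\omega$, and put $u=\bar\omega-jb$. Since $u\le\beta'<1$, the function
$$\rho_{d,s,u}(r)=(2\pi s)^{-1/2}e^{-(r-u\tanh r-d)^2/(2s)}(1-u\operatorname{sech}^2r)$$
is a probability density on $\mathbb R$. Call $y$ *$\delta$-typical* if $|u|\le\delta$ and the empirical distribution function of its coordinates is uniformly within $\delta$ of that of $\rho_{d,s,u}$. We always take $\delta<\beta'-j$, so typical points have $\omega=\bar\omega$.

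**Lemma 4.1.** *There are $\delta,c_1>0$ such that $H(y)\succ c_1$ is overwhelming under $\mathbb P_y$, uniformly over $0<t\le T+1$ and $\delta$-typical $y\in\mathcal Y$.*

*Proof.* By (F1), it suffices to show that $\liminf\mathbb E_y\lambda_{\min}(H(y))>0$ along every sequence of typical points with $n\to\infty$ and $\delta\to0$. Pass to a subsequence on which $t,d,s$ converge.

*The limiting law.* The empirical law tends to $N(d,s)$, where $s\ge jq_0$. Write $\mathsf E$ for expectation of a scalar $y$ under this law, with $m=\tanh y$ and $v=1-m^2$. Then
$$d=t+j\mathsf Em,\qquad s=t+j\mathsf Em^2.$$
If $d<0$, then $\mathsf Em\ge d$ and so $d\ge jd$, which is impossible. Under $N(s,s)$, the densities at $y$ and $-y$ have ratio $e^{2y}$. For that law,
$$\mathsf E\varphi=\mathsf E[m\varphi]\quad\text{for every bounded odd }\varphi.\tag{4.2}$$
As a function of the mean $d\ge0$, the quantity $\mathsf E(m-m^2)$ therefore vanishes at $d=s$. Its derivative $\mathsf Ev(1-2m)$ lies in $[-1,1]$, because $\mathsf Evm\ge0$. Hence $|d-s|\le j|d-s|$, and $d=s$.

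*Gaussian comparison.* For a unit vector $e$, put $w=V^{1/2}e$, and write $\xi[w]=\xi\cdot w/\sqrt n$ for any vector $\xi$. Then
$$e\cdot He=1+jb\|w\|^2-w\cdot Ww-j\mathbf1[w]^2-2j\,m[w]^2.$$
In (4.1) we have $\zeta=y/s-\mathbf1+o(1)$ coordinatewise. Apply (F2) to the block $\Pi W\Pi$. In bounding the expected minimum below, we may then replace the centered part of $w\cdot Ww$ by
$$2\sqrt j\Big(\|\Pi w\|\,g[w]+\sqrt{t/s}\,(\hat m\cdot w)\,g'[w]\Big)+o(1).$$
Here and below, $o(1)$ is uniform in $e$ and tends to zero in $L^1$. Put
$$\kappa^2=\|\Pi w\|^2+\tfrac ts(\hat m\cdot w)^2=\|w\|^2-\tfrac js\,m[w]^2\le1.$$
Cauchy–Schwarz gives
$$\mathbb E_y\lambda_{\min}(H)\ge\mathbb E\min_e\Big\{1+jb\kappa^2-2\sqrt j\,\kappa\sqrt{g[w]^2+g'[w]^2}-\mathcal Q(e)\Big\}-o(1),\tag{4.3}$$
where
$$\mathcal Q(e)=j\Big((\mathbf1-m)[w]^2+(1-\tfrac{jb}s)\,m[w]^2+2\,m[w]\,\tfrac ys[w]\Big).$$

*The finite-rank form.* The nonzero eigenvalues of $\mathcal Q$ are those of its coefficient matrix times the Gram matrix of $\mathbf1-m$, $m$, $y/s$ with weight $V/n$. This Gram matrix converges, since its entries are averages of bounded continuous functions.

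By (4.2), $1-m$ is orthogonal in the limit to $m$ and $y$. It contributes the eigenvalue $j\mathsf Ev(1-m)^2=j\mathsf Ev^2<1$. Put $\alpha_1=\mathsf Evm^2$ and $\alpha_2=b-2\alpha_1$. Integration by parts and (4.2) give
$$\mathsf E[vmy]/s=\mathsf E[vy]/s=\alpha_2,\qquad\mathsf E[vy^2]/s^2=b/s-\alpha_2.$$
The other two eigenvalues are thus those of
$$M=j\begin{pmatrix}\alpha_1&\alpha_2\\\alpha_2&b/s-\alpha_2\end{pmatrix}\begin{pmatrix}1-jb/s&1\\1&0\end{pmatrix}.$$
They are real, and one is nonpositive because $\det M\le0$. The other is less than one because
$$\det(I-M)=(1-j\alpha_2)(1-j\alpha_1-j\alpha_2)\ge(1-j)^2.$$
So all eigenvalues of $\mathcal Q$ are eventually at most some $\lambda\in(0,1)$.

Let $r$ be the length of the projection of $e$ onto the span of $V^{1/2}g/\sqrt n$ and $V^{1/2}g'/\sqrt n$. These two vectors have squared length $b+o(1)$. They are asymptotically orthogonal to each other and to the range of $\mathcal Q$, which is deterministic and has dimension at most three. The braces in (4.3) are therefore at least
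$$1+jb\kappa^2-2\sqrt{jb}\,\kappa r-\lambda(1-r^2)-o(1)=(1-\lambda)(1-r^2)+(r-\sqrt{jb}\,\kappa)^2-o(1).$$
Since $0\le r\le1$ and $\sqrt{jb}\,\kappa\le\beta<1$, the main term is bounded below by a positive constant. ∎

### 4.2 A first-moment bound

Let $\mathcal B=\{y\in\mathcal Y:\lambda_{\min}(H(y))\le c_1\}$, and let $\phi_t$ be the density of $N(0,tI_n)$.

**Lemma 4.2.** *There is $a_1>0$ such that, for all $0<t\le T+1$,*
$$\mathbb E\Big[\mathbf1_{\|W\|\le2\beta'}\int_{\mathcal B}\phi_t(F(y)-t\mathbf1)\,e^{njb^2/2}\,dy\Big]\le e^{-a_1n}.$$

*Proof.* The left side equals
$$\int_{\mathcal Y}\psi_y\,e^{njb^2/2}\,\mathbb P_y\{\|W\|\le2\beta',\ y\in\mathcal B\}\,dy,\tag{4.4}$$
where $\psi_y$ is the density of $Wm+\sqrt t\,g$ at $z$. Completing a square gives
$$\log\big((2\pi s)^{n/2}\psi_y\big)\le-\frac{\|z\|^2}{2s}+\frac{ns'\omega^2}{2js}=-\frac{\|z-\bar\omega m\|^2}{2s}-\frac{n\bar\omega^2}{2j}+\frac{ns'(\omega-\bar\omega)^2}{2js}.$$
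The conditional law of $\hat m\cdot W\hat m$ shows that
$$\mathbb P_y\{\|W\|\le2\beta'\}\le\exp\Big(-\frac{ns'(\omega-\bar\omega)^2}{jt}\Big).$$
This absorbs the last term, since $t\le s$. Substitute $\bar\omega=u+jb$ and write $v_i=\operatorname{sech}^2y_i$. The integrand in (4.4) is then at most
$$e^{-nu^2/(2j)}\prod_i(2\pi s)^{-1/2}e^{-(y_i-um_i-d)^2/(2s)}\,e^{-uv_i}.$$
For $r<1$ we have $-r\le\log(1-r)+r^2/(2(1-r_+))$. Using $v_i^2\le v_i$, we get
$$\prod_ie^{-uv_i}\le\exp\Big(\frac{nu^2}{2j}\cdot\frac{jb}{1-u_+}\Big)\prod_i(1-uv_i).$$
Because $u\le\beta'-jb$, the ratio $jb/(1-u_+)$ is at most $\max\{j,1/(2-\beta')\}<1$. So, for a constant $c_2>0$, the integrand is at most
$$e^{-c_2nu^2}\prod_i\rho_{d,s,u}(y_i).\tag{4.5}$$
At a typical point we have $\omega=\bar\omega$, so the probability in (4.4) has not been used. There Lemma 4.1 supplies a further exponentially small factor.

The parameters $(d,s,u)$ depend on $y$, but they lie in a fixed box with $s\ge jq_0$ and $u\le\beta'$. Round them to a grid of mesh $1/n$ in this box. On $\mathcal Y$, this changes (4.5) by a bounded factor, and it changes the distribution function of $\rho_{d,s,u}$ by $O(1/n)$.

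For each of the $O(n^3)$ grid points, the product in (4.5) is a fixed probability density. The region $|u|>\delta$ contributes at most $Ce^{-c_2n\delta^2}$. The remaining atypical points contribute an exponentially small amount by (F3). The typical points do so by Lemma 4.1. ∎

### 4.3 Approximate solutions

**Lemma 4.3.** *There is $c>0$ such that the following is overwhelming, uniformly in $0\le t\le T$. With $h=t\mathbf1+\sqrt t\,g$, no $y$ satisfies*
$$q(y)\ge2q_0,\qquad\|F(y)-h\|\le2c\sqrt n,\qquad\lambda_{\min}(H(y))\le2c.\tag{4.6}$$

*Proof.* For $0<\nu<1$ put
$$\mathcal I=\int_{\mathcal B}\phi_{\nu^2}(F(y')-h-\nu^2\mathbf1)\,e^{njb(y')^2/2}\,dy'.$$
Averaging over $g$ gives the integral of Lemma 4.2 at time $t+\nu^2$. By Markov's inequality, $\mathcal I\le e^{-a_1n/2}$ is overwhelming. We may also assume that $\|W\|\le2\beta'$, $\|W-W_{\rm off}\|_F\le C$ and $\|g\|\le2\sqrt n$. Finally, assume that Lemma 3.3 holds for $W_{\rm off}$ with $\varepsilon=a_1/4$; this fixes $\gamma$.

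Suppose $y$ satisfies (4.6), with $c\le1/2$. Then $\|y\|\le(R-1)\sqrt n$. Choose a unit vector $e$ with $e\cdot H(y)e\le2c$. Put
$$L=F'(y)=I+\big(jb-\widetilde J-\tfrac{2j}nmm^{\mathsf T}\big)V,\qquad Q=L^{\mathsf T}L+\gamma,\qquad\Delta=\nu Q^{-1/2}\xi,$$
where $\xi$ is a new standard Gaussian vector. Lemma 3.3 gives $\log\det Q\le n(jb^2+\varepsilon)$.

Each $\Delta_i$ has variance at most $\nu^2/\gamma$. Allowing $C$ to depend on $\gamma$, Markov's inequality gives an event $\mathcal E$ of probability at least $1/2$ on which
$$\|\xi\|\le2\sqrt n,\qquad\frac{\|\Delta\|^2}{\sqrt n}\le\|\Delta\|_4^2\le C\nu^2\sqrt n,\qquad\sum_ie_i^2\Delta_i^2\le C\nu^2.$$
On $\mathcal E$, moving from $y$ to $y+\Delta$ changes each of $b$, $m/\sqrt n$ and $V^{1/2}e$ by $O(\nu)$. It therefore changes $e\cdot He$ by $O(\nu)$. For small $\nu$ and $c$, we conclude that $y+\Delta\in\mathcal B$.

Taylor's formula gives $\|F(y+\Delta)-F(y)-L\Delta\|\le C\|\Delta\|_4^2$, and $\|L\Delta\|\le\nu\|\xi\|$. Thus, on $\mathcal E$,
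$$\|F(y+\Delta)-h-\nu^2\mathbf1\|\le\nu(\|\xi\|+\eta\sqrt n),\qquad\eta=2c/\nu+C\nu.$$
The change of variables $y'=y+\Delta$ now yields
$$\mathcal I\ge\frac{e^{njb^2/2-C\nu n}}{\sqrt{\det Q}}\,\mathbb E_\xi\Big[e^{\|\xi\|^2/2-(\|\xi\|+\eta\sqrt n)^2/2};\mathcal E\Big]\ge\frac12e^{-n(\varepsilon/2+C\nu+2\eta+\eta^2/2)}.$$
Choose $\nu$ small and then $c$ small. The right side exceeds $e^{-a_1n/2}$, a contradiction. ∎

### 4.4 Proof of Proposition 1.2

*Times $T\le t\le T+1$.* Fix $b_0>0$ with $3b_0^{1/4}+2b_0\le1/2$. If $\|w\|\le1$ and $\|w\|_1\le\sqrt{b_0n}$, Hölder's inequality gives $|g\cdot w|\le\|g\|_4(b_0n)^{1/4}$. By (F2) and (F1), overwhelmingly $w\cdot Jw\le3b_0^{1/4}$ for all such $w$.

When $b(y)\le b_0$, this applies to $w=V^{1/2}e$ for every unit vector $e$. The rank-one term of $H$ has norm at most $2b_0$. Hence $H(y)\succeq1/2$ for every pair $(\sigma J,\sigma^2j)$ with $\sigma\in[0,1]$.

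Given $J$ with $\|J\|<2$, the bound $\|Y_t-TX\|\le C\sqrt{Tn}$ is overwhelming, with an absolute constant $C$. On this event, every $y$ with $\|F(y)-Y_t\|\le\sqrt n$ has $\|y-TX\|\le C'\sqrt{Tn}$. Counting the coordinates with $|y_i|<T/2$ gives
$$b(y)\le4C'^2/T+\operatorname{sech}^2(T/2).$$
Fix $T$ so that this is at most $b_0$. For $c\le1/2$, the probability $p_t$ is then exponentially small, uniformly on $[T,T+1]$.

*Times $0\le t\le T$.* Put $\eta=(1-\beta)^2/4$ and $q_0=\eta/6$. If $\|J\|\le2\beta+\eta$ and $q(y)\le2q_0$, then
$$H(y)\succeq1+j-3q-2\beta-\eta\ge2\eta.\tag{4.7}$$

Reweight the joint law of $(J,X,Y_t)$ by $Z/\mathbb EZ$. This leaves the conditional law given $J$ unchanged. Under the new law $X$ is uniform, and given $X$ the entries $J_{ii'}$ are independent $N(jX_iX_{i'}/n,\,j/n)$. Conjugation by $D_X$ preserves stability and $\|J\|$. We may therefore take $J=\widetilde J_{\rm off}$ and $Y_t=t\mathbf1+\sqrt t\,g$.

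Take $c\le2\eta$ as in Lemma 4.3. The bound $\|\widetilde J-J\|\le c$ is overwhelming. When it holds and $\|J\|\le2\beta+\eta$, (4.7) shows that any failure of $c$-stability produces a point satisfying (4.6). Under the original law, it follows that
$$\mathbb E\Big[\frac Z{\mathbb EZ}\,\mathbf1_{\|J\|\le2\beta+\eta}\int_0^Tp_t\,dt\Big]$$
is exponentially small. Markov's inequality and (F4) finish the proof. ∎

## 5 Test vectors and the residual rule

Sections 5 and 6 are deterministic. We write $(J,j)$ for $(\sigma J,\sigma^2j)$, fix a field $h$, and take expectations under $\mu_{J,h}$. We assume $\|J\|\le2$ and the conclusions of Proposition 3.1, with margin $c/2$ and a depth $k_0$ chosen in Section 6.3. All levels below are at most $k_0$. Bounds are uniform in $x$, $h$ and $\sigma$.

### 5.1 The iteration and its derivatives

Starting from $m^0=x$ and $b_0=0$, define
$$h^{l+1}=h+Jm^l-jb_lm^{l-1},\qquad m^l=\tanh h^l,\qquad b_l=1-\langle(m^l)^2\rangle,\qquad R_l=m^{l-1}-m^l.$$
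Terms multiplied by $b_0$ are absent. Put
$$V_l=D_{1-(m^l)^2},\qquad\pi_l=(V_{l-1},\dots,V_1,I),\qquad G_l=[I,\pi_l],\qquad M_{l-1}=[\pi_l].$$
Then $M_0=I$, $G_1=J$, $M_l=V_lG_l$ and $G_{l+1}=JM_l-jb_lM_{l-1}$. Proposition 3.1 with $A=0$, using $P=I$ in part (b), gives
$$\|G_l\|+\|G_l\|_4+\|\operatorname{diag}G_l\|\le C.\tag{5.1}$$

A *site function* is a vector $\varphi_i=\psi_i(h_i^1,\dots,h_i^l,a)$. Here $a\in[-1,1]$ is an affine function of $b_1,\dots,b_l$ with bounded coefficients. The $\psi_i$ and their first two derivatives are uniformly bounded. We write $\partial_s\varphi$ for the partial derivative in $h^s_i$, and $O_F(1)$ for a matrix of bounded Frobenius norm.

**Lemma 5.1.** *Every site function satisfies $\nabla\varphi=\sum_sD_{\partial_s\varphi}G_s+O_F(1)$. In particular, $\nabla\varphi$ obeys the bounds (5.1).*

*Proof.* Suppose $\nabla h^s=G_s+O_F(1)$ for $s\le l$, as holds for $l=1$. By Taylor's formula, the error in the claimed identity has Frobenius norm at most
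$$C\sum_s\|\nabla h^s\|_4^2+C\sqrt n\,\|da\|.$$
This is bounded when $a$ is absent. Taking $\varphi=1-(m^s)^2$ gives $\|db_s\|=\|(\nabla\varphi)^{\mathsf T}\mathbf1\|/n\le C/\sqrt n$, so the error is bounded in general.

Now $\nabla m^s=M_s+O_F(1)$ for $s\le l$. By (1.1), $\nabla(b_lm^{l-1})=b_l\nabla m^{l-1}+O_F(1)$. Hence $\nabla h^{l+1}=G_{l+1}+O_F(1)$, which closes the induction. ∎

A scalar function $\theta(x)$ is a *multiplier* if $|\theta|+\|d\theta\|\le C$. A vector function $U(x)$ is *small* if $\|U\|+\|\nabla U\|_F\le C$. Write $M\approx M'$ if $E=M-M'$ satisfies
$$\|E\|_F\le C,\qquad|\operatorname{tr}QE|\le C(\|Q\|+\|Q_{\rm off}\|_4)\quad\text{for every matrix }Q.$$
A bounded nuclear norm is sufficient for this.

**Lemma 5.2.** *Let $U,U'$ be small, $\theta$ a multiplier and $\varphi$ a site function. Then $U\cdot U'$ is a multiplier, $\theta U$ and $\varphi U$ are small, and*
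$$\nabla(\theta U)\approx\theta\nabla U,\qquad\nabla(\varphi U)\approx D_\varphi\nabla U+\sum_sD_{U\partial_s\varphi}G_s.$$

*Proof.* By (1.1), $|d_i(U\cdot U')|\le C(\|d_iU\|+\|d_iU'\|)$, which proves the first assertion. Next,
$$\nabla(\theta U)-\theta\nabla U=U(d\theta)^{\mathsf T}-2\nabla U\,D_{x\,d\theta}$$
has bounded nuclear norm. Finally, with $\circ$ denoting the entrywise product,
$$\nabla(\varphi U)=D_\varphi\nabla U+D_U\nabla\varphi-2(\nabla\varphi\circ\nabla U)D_x.$$
Apply Lemma 5.1 to the middle term; the error $D_UO_F(1)$ has bounded nuclear norm. The last term has bounded Frobenius norm. By Hölder's inequality, its trace against $Q$ is at most
$$2\|\nabla U\|_F\big(\|Q_{\rm off}\|_4\|\nabla\varphi\|_4+\|Q\|\,\|\operatorname{diag}\nabla\varphi\|\big).\qquad∎$$

The constant vector $\mathbf1/\sqrt n$ is small, so $\sqrt n\langle U\rangle$ is a multiplier whenever $U$ is small. If $\sqrt n\,\alpha$ is a multiplier, then $\alpha m^l$ is small and $\nabla(\alpha m^l)\approx\alpha M_l$ for every $l\ge0$.

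### 5.2 The order of a test vector

A matrix $M$ has *order $p$* if $|\operatorname{tr}PM|\le C$ for every word $P$ of degree less than $p$. A vector function has order $p$ if it is small and its derivative has order $p$ at every $x$.

Left multiplication by a bounded diagonal matrix preserves the order of a matrix, and left multiplication by $J$ lowers it by at most one. By Proposition 3.1(a), the relation $\approx$ preserves order. Hence multipliers preserve the order of a vector. Proposition 3.1(b) with $A=0$ says that
$$DG_p\quad\text{and}\quad JDG_p-j\langle D\rangle M_{p-1}\quad\text{have order }p\text{ if }\|D\|_F\le C.\tag{5.2}$$
In particular, $m^p/\sqrt n$ has order $p$.

To pass between consecutive levels we use the kernel of [1],
$$\Phi(z,r,a)=\int_0^1e^{a(1-u^2)/2}\,\frac{\cosh(u(z-r))}{\cosh z\cosh r}\,du.\tag{5.3}$$
Since $\cosh(z-r)\le2\cosh z\cosh r$, the kernel and each of its derivatives are bounded for $|a|\le1$. Integrating the $u$-derivative of $e^{a(1-u^2)/2}\sinh(u(z-r))$ gives
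$$(z-r-a\tanh z)\Phi-a\,\partial_z\Phi=\tanh z-\tanh r.\tag{5.4}$$

Call a scalar function $S(x)$ *negligible* if $|\mathbb Ef^2S|\le C(\mathbb Ef^2+\mathcal D(f))$ for every $f$.

**Lemma 5.3** (Residual rule). *If $U$ has order $p\ge1$, then $R_p\cdot U$ is negligible.*

*Proof.* Given the other spins, $x_i$ has mean $m_i^1$ and variance $v_i=1-(m_i^1)^2$. Thus $\mathcal D(f)=\mathbb E\sum_iv_i(d_if)^2$, and
$$\mathbb Ef^2R_1\cdot U=\mathbb E\sum_iv_i\,d_i(f^2U_i)=\mathbb E\sum_iv_i\big(f^2d_iU_i+U_i(x^{(i)})\,d_i(f^2)\big).$$
Order one means $\sum_i|d_iU_i|\le C$. Also $\sum_iU_i(x^{(i)})^2\le C$ and $|d_i(f^2)|\le2|f\,d_if|+2(d_if)^2$. Cauchy–Schwarz proves the case $p=1$.

Assume the rule through level $p$, and let $U$ have order $p+1$. Put $a=j(b_p-b_{p-1})$ and evaluate $\Phi$ at $(h^p,h^{p+1},a)$. Set
$$w=\Phi U,\qquad D=D_{U\partial_z\Phi},\qquad\alpha=\langle D\rangle.$$
By (5.4), $R_{p+1}\cdot U=(h^p-h^{p+1}-am^p)\cdot w-na\alpha$. The iteration gives
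$$h^p-h^{p+1}-am^p=(J+a)R_p-jb_{p-1}R_{p-1},\qquad na=jR_p\cdot(m^{p-1}+m^p).$$
Therefore
$$R_{p+1}\cdot U=R_p\cdot\big(Jw-j\alpha m^{p-1}-j\alpha m^p+aw\big)-jb_{p-1}R_{p-1}\cdot w.$$
By Lemma 5.2 and (5.2), $\nabla w$ is $DG_p$ plus a matrix of order $p+1$. By (5.2) again, $w$, $Jw-j\alpha m^{p-1}$ and $\alpha m^p$ have order $p$. The induction hypothesis applies to every term on the right. ∎

## 6 The mean at a stable field

Assume now that $h$ is $c$-stable, with $c\le1$.

### 6.1 The TAP solution

Write $F'(y)=I+MV$, where $M=jb-J-\frac{2j}nmm^{\mathsf T}$ has norm at most $5$. Whenever $\|F(y)-h\|\le c\sqrt n$, we have $\det F'(y)=\det H(y)>0$ and
$$\|F'(y)^{-1}\|=\|I-MV^{1/2}H(y)^{-1}V^{1/2}\|\le1+5/c.\tag{6.1}$$
Since $F(y)-y$ is bounded, $F$ has Brouwer degree one. Every point in the open ball of radius $c\sqrt n$ about $h$ thus has exactly one preimage. The inverse is Lipschitz on this ball by (6.1). With $y_*=F^{-1}(h)$, we obtain
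$$\|y-y_*\|\le(1+5/c)\|F(y)-h\|\qquad\text{if }\|F(y)-h\|<c\sqrt n.\tag{6.2}$$
Put $m_*=\tanh y_*$ and $b_*=b(y_*)$.

### 6.2 From an iterate to the solution

**Lemma 6.1.** *There is $\rho>0$, depending only on $\beta$ and $c$, with the following property. Let $2\le k\le k_0$, and let $\theta$ be a multiplier that vanishes unless $\|R_{k-1}\|^2+\|R_k\|^2\le\rho^2n$. Then $\theta\,(m^k-m_*)\cdot e$ is negligible, uniformly over constant vectors $\|e\|\le1$.*

*Proof.* Put $\Delta=m^k-m_*$ and $a=j(b_*-b_{k-1})$. Let $A,A_z,A_r,A_{zr}$ be $\Phi$ and its indicated partial derivatives, evaluated at $(h^k,y_*,a)$. These are site functions. We also regard $A$ as a diagonal matrix.

Consider the linear system
$$\begin{aligned}w&=AU+j\langle\Delta w\rangle A_r,\\\alpha&=\langle A_zU\rangle+j\langle\Delta w\rangle\langle A_{zr}\rangle,\\U&=\theta e+(J-j\langle A\rangle)w-j\alpha(m^{k-1}+m_*).\end{aligned}\tag{6.3}$$
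Write it as $\mathcal L(x)\mathbf z=(0,0,\theta e)$, with unknown $\mathbf z=(w,\sqrt n\,\alpha,U)$.

*Solving the system.* In this step the implied constants depend only on $c$. Let $\mathcal N$ be the set of configurations within one flip of the support of $\theta$. By Lemma 5.1, a flip moves each $m^l$ by a distance bounded independently of $n$. So $\|R_{k-1}\|+\|R_k\|\le3\rho\sqrt n$ on $\mathcal N$ for large $n$. The iteration gives
$$F(h^k)-h=JR_k-jb_{k-1}(R_{k-1}+R_k)+j(b_k-b_{k-1})m^k.$$
For small $\rho$, (6.2) shows that $\|h^k-y_*\|=O(\rho\sqrt n)$ and $a=O(\rho)$ on $\mathcal N$.

By (5.4), $\Phi(z,r,0)$ is a difference quotient of $\tanh$. Hence $A_i=e^{O(\rho)}\operatorname{sech}^2y_i'$ for some $y_i'$ between $h_i^k$ and $y_{*,i}$. Since $F$ is Lipschitz, stability applies at $y'$. Evaluate $m,V,b$ at this point.

Using $\partial_z\Phi(r,r,0)=-\tanh r\operatorname{sech}^2r$, we see that $\mathcal L(x)$ is within $O(\rho)$ in operator norm of the operator of the system
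$$w=VU,\qquad\alpha=-\langle m\,VU\rangle,\qquad U=\theta e+(J-jb)w-2j\alpha m.$$
Eliminating $w$ and $\alpha$ leaves $F'(y')U=\theta e$. Also $S_A\succeq H(y')-O(\rho)$. By (6.1), we can fix $\rho$, independently of $k_0$, so that on $\mathcal N$
$$\|\mathcal L(x)^{-1}\|\le C,\qquad A\in\mathcal A,\qquad S_A\succeq c/2.$$
Solve (6.3) on the support of $\theta$ and set $\mathbf z=0$ elsewhere. The system then holds on the whole cube.

*The solution is small.* By (1.1),
$$\mathcal L(x^{(i)})\,d_i\mathbf z=(0,0,e\,d_i\theta)-(d_i\mathcal L)\,\mathbf z(x).$$
If $d_i\mathbf z\ne0$, then $x^{(i)}\in\mathcal N$. For any bounded constant vector $\mathbf z_0$, Lemma 5.2 gives $\sum_i\|(d_i\mathcal L)\mathbf z_0\|^2\le C$. Taking $\mathbf z_0=\mathbf z(x)$ shows that $\sum_i\|d_i\mathbf z\|^2\le C$. So $w$ and $U$ are small, and $\sqrt n\,\alpha$ and $\sqrt n\langle\Delta w\rangle$ are multipliers.

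*Its order.* Let $D$ be diagonal with entries $A_zU+j\langle\Delta w\rangle A_{zr}$. Then $\|D\|_F\le C$ and $\langle D\rangle=\alpha$. Lemma 5.2 applied to (6.3) gives
$$\nabla w=A\nabla U+DG_k+E_1,\qquad\nabla U=(J-j\langle A\rangle)\nabla w-j\alpha M_{k-1}+E_2,$$
with $E_1,E_2\approx0$. On $\mathcal N$, solving for $\nabla w$ yields
$$\nabla w=\Xi(A,D,\pi_k)+K_A(E_1+AE_2),\qquad\nabla(Jw-j\alpha m^{k-1})\approx\Xi'+JK_A(E_1+AE_2).$$
Outside $\mathcal N$ both derivatives vanish. Apply Proposition 3.1(b) to the main terms and (a) to the errors. It follows that $w$ and $Jw-j\alpha m^{k-1}$ have order $k$.

*The residual identity.* Differentiating (5.4) in $r$ gives
$$(z-r-a\tanh z)\,\partial_r\Phi-a\,\partial_z\partial_r\Phi=\Phi-\operatorname{sech}^2r.$$
At site $i$, multiply (5.4) by $U_i$ and this identity by $j\langle\Delta w\rangle$. Summing over sites gives
$$(h^k-y_*-am^k)\cdot w-na\alpha=\Delta\cdot U+j(\langle A\rangle-b_*)\,\Delta\cdot w.$$
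The iteration and $F(y_*)=h$ give
$$h^k-y_*-am^k=(J-jb_*)\Delta+JR_k-jb_{k-1}(R_{k-1}+R_k),\qquad na=j(\Delta+R_k)\cdot(m^{k-1}+m_*).$$
Substitute these and the last equation of (6.3). Every term containing $\Delta$ cancels except one, leaving
$$\theta\,\Delta\cdot e=R_k\cdot\big(Jw-j\alpha m^{k-1}-j\alpha m_*\big)-jb_{k-1}(R_{k-1}+R_k)\cdot w.$$
The vector $\alpha m_*$ has order $k$, being a multiplier times the constant vector $m_*/\sqrt n$. The right side is negligible by Lemma 5.3. ∎

### 6.3 Proof of Proposition 1.3

Take $\rho$ from Lemma 6.1 and fix an even $k_0\ge12/\rho^2$. The hypotheses of Section 5 then hold, for all $\sigma$ at once, with overwhelming probability.

The quantities $r_l=\|R_l\|^2/n$ and $s_l=R_l\cdot m^l/n$ are multipliers. They satisfy $r_l=b_l-b_{l-1}-2s_l$, so
$$\sum_{l\le k_0}r_l\le1+2\sum_{l\le k_0}|s_l|.\tag{6.4}$$
Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\rho^2/2]$ and zero on $[\rho^2,\infty)$. For $2\le k\le k_0$, put $\eta_k=\psi(r_{k-1}+r_k)$. Define a partition of unity by the multipliers
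$$\theta_k=\eta_k\prod_{2\le l<k}(1-\eta_l),\qquad\theta_\infty=\prod_{2\le l\le k_0}(1-\eta_l).$$
Where $\theta_\infty>0$, we have $\sum_lr_l\ge k_0\rho^2/4\ge3$, and (6.4) gives $\sum_l|s_l|\ge1$. Hence $\theta_\infty\le k_0\sum_ls_l^2$ everywhere.

For a unit vector $e$, write
$$(x-m_*)\cdot e=\sum_{k=2}^{k_0}\Big(\sum_{l\le k}R_l\cdot\theta_ke+\theta_k(m^k-m_*)\cdot e\Big)+\theta_\infty(x-m_*)\cdot e.$$
The terms in the sum are negligible by Lemmas 5.3 and 6.1. The last term is at most $2k_0\sum_l\sqrt n\,s_l^2$ in absolute value. Each
$$\sqrt n\,s_l^2=R_l\cdot\frac{s_lm^l}{\sqrt n}$$
is negligible by Lemma 5.3, since $m^l/\sqrt n$ has order $l$.

So $(x-m_*)\cdot e$ is negligible, uniformly in $e$. Taking the supremum over $e$ gives (1.2), which completes the proof of Theorem 1.1. ∎
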